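# Reaching Polynomial Control Energy in Networks: The Trade-off between Local Order and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order local dynamics can make a linear network structurally output controllable, but the energy needed to control it may still be exponential in its size $n$. We determine the local order that makes this energy polynomial. We consider continuous-time networks with one scalar output per node, where the local dynamics and the weights of the existing edges can be designed and all system matrices have norm at most one. For each fixed $d\ge3$, every input-accessible network has a passive extension of local order $d$ whose outputs reach any unit target with energy $O(n)$ in time $O(n^{1+1/(2d-4)})$. In the worst case over topologies, both the threshold and the exponent are optimal. Passive nodes of order two require time or energy $\exp(n^{\Omega(1)})$, and for $d\ge3$ shortening the horizon by a suitable power of $\ln n$ makes the energy superpolynomial. If passivity is relaxed to polynomially bounded transients, the least order that works for all networks is two.

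**Index Terms.** Linear network systems, control energy, output controllability, higher-order dynamics, passivity.

## I. Introduction

Whether a large network can be steered from a few inputs depends on its interconnections and on the dynamics of its nodes. Structural controllability [1], [2] isolates the first factor, but the second can be decisive. Generic self-loops make every input-accessible network structurally controllable [3]. Peruzzo, Baggio and Ticozzi [4] showed that nodes of higher order can restore structural output controllability with fewer modifications, and sometimes without heterogeneity.

These guarantees are qualitative. With few inputs, the controllability Gramian is often so ill-conditioned that control is impossible in practice [5], [6], and exponential lower bounds on the energy are known under several spectral assumptions [7]–[9]. For this reason, [4] closes by proposing to use higher-order nodes to improve structural and energy-related controllability together. This raises two questions. Can local dynamics of *bounded* order give polynomial energy on *every* input-accessible topology? If so, what does each additional local state buy?

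In this work, we answer both questions in the extended network model of [4], with system matrices of norm at most one. Our main results concern passive networks, which cannot generate energy internally. Let $\mathsf E_d(n,T)$ be the control energy at horizon $T$ of the best passive design of local order $d$, on the worst input-accessible network with $n$ nodes. We prove that, for fixed $d\ge3$ and $T\ge200d^4n$,

$$
\frac{n\,(n/T)^{2d-4}}{(\ln T)^{K}}-K\ln T\;\le\;\ln \mathsf E_d(n,T)\;\le\;K\,n\,(n/T)^{2d-4}+\ln (Kn), \tag{1}
$$

where $K$ depends only on $d$. Thus, up to logarithmic factors, polynomial energy takes time $n^{3/2}$ with third-order nodes, $n^{5/4}$ with fourth-order nodes, and $n^{7/6}$ with fifth-order nodes. With passive second-order nodes, no polynomial time suffices in the worst case.

The upper bound has a simple explanation. Each node spends two states on a resonator, and $d-2$ states on a relay that loses a fraction of about $\omega^{2d-4}$ of the power at frequency $\omega$. Addressing $n$ resonators in time $T$ takes a band of width about $n/T$, and a signal crosses at most $n$ relays. The main difficulty is to prove that no other passive design does substantially better, even with matrix-valued couplings and arbitrary local poles.

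We add three complements. First, with logarithmic local order, the horizon needed by each individual network is governed by a cut ratio of its graph. Second, if polynomial transient amplification is allowed, order two always suffices, while order one does not. Third, in undirected diffusive networks the original weights can be kept.

The closest work to ours is [10], [11]. Inspired by lifted Markov chains [12], it shows that nodal memory lowers the control energy of specific topologies, such as lines. The benefit of oscillatory modes was pointed out in [13]. To our knowledge, no earlier result gives polynomial energy on all topologies with bounded local order, or matching lower bounds over all passive designs of a given order. The classical tools that we use are credited where they appear.

Sec. II defines the model. Sec. III collects instrumental results on passive subsystems. The main theorems are proved in Sec. IV, and Sec. V concludes. Two technical lemmas are deferred to the Appendix.

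**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm i$ for the imaginary unit. For a real interval $I$, $|I|$ is its length and $\mathrm iI=\{\mathrm i\omega:\omega\in I\}$. The Fourier transform of $\phi$ is $\int\phi(t)e^{-\mathrm i\omega t}dt$.

## II. Models and problem

### A. Networks with extended internal dynamics

A *network* is a directed graph with a set $\mathcal V$ of $n$ state nodes and a set $\mathcal U$ of $m$ input nodes. No edge enters an input node. All networks are assumed *input-accessible*: each state node ends a *stem*, that is, a directed path starting at an input.

Following [4], we give each state node a vector state and a scalar output.

**Definition 1.** An *extension of order $d$* of a network is a real system $\dot x=Ax+Bu$, $y=Cx$, such that:

1. $x=(x_v)_{v\in\mathcal V}$, and each $x_v$ has dimension at most $d$;
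2. $\dot x_v$ depends only on $x_v$ and on the states and inputs of the nodes with an edge into $v$;
3. $y\in\mathbb R^n$, and $y_v$ depends only on $x_v$;
4. $\|A\|,\|B\|,\|C\|\le1$.

The extension is *passive* if $A+A^\top\preceq0$. Its *transient gain* is $\mu=\sup_{t\ge0}\|e^{At}\|$.

Conditions 1)–3) describe a numerical realization of the extended system of [4]. As in that paper, the free entries are design variables and may be set to zero. Condition 4) fixes the units of time, input and output. Passivity means that the stored energy $\sum_v\|x_v\|^2$ cannot increase when $u=0$, or equivalently that $\mu=1$.

### B. Control energy of the extended system

The *control energy* $E_T$ is the largest, over unit vectors $\bar y$, of the least value of $\int_0^T\|u\|^2dt$ that drives $x(0)=0$ to $y(T)=\bar y$. It is the inverse of the least eigenvalue of the output controllability Gramian:

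$$
E_T^{-1}=\min_{\|w\|=1}\int_0^T\|w^\top Ce^{At}B\|^2\,dt. \tag{2}
$$

Three facts follow from (2).

- $E_T$ is nonincreasing in $T$.
- A passive extension has $E_T\ge1/T$.
- *Rescaling by $\gamma>0$*, that is, replacing $(A,B)$ with $(A/\gamma,B/\gamma)$, gives energy $\gamma E_T$ at horizon $\gamma T$ and preserves $\mu$.

We define $\mathsf E_d(n,T)$ as the supremum, over networks with $n$ state nodes, of the infimum of $E_T$ over passive extensions of order $d$. The design may depend on $T$.

Every network contains a spanning forest of directed trees rooted at the inputs. Its *load* $N$ is the least integer for which some such forest has at most $N$ state nodes in each tree. Thus $N\le n$, with equality for a single input. In a fixed forest, $v'$ denotes the parent of $v$, and $|v|\le N$ its distance from the root.

## III. Frequency-domain analysis of passive subsystems

### A. A passive relay

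Let $q\ge1$, and let $\chi$ be the Butterworth polynomial of degree $q$. It is real, monic and Hurwitz, its roots have modulus one, and $|\chi(\mathrm i\omega)|^2=1+\omega^{2q}$.

**Lemma 1.** *The transfer function $1/\chi$ has a real realization $(F,b,c)$ of order $q$ with*
$$F+F^\top+bb^\top+c^\top c\preceq0,\qquad \|F\|\le2q,\qquad \|b\|^2+\|c\|^2\le2q.$$

*Proof.* Since $|1/\chi|\le1$ on the imaginary axis, the bounded real lemma [14] gives a minimal realization that satisfies the matrix inequality. The matrix $-(F+F^\top)$ is then positive semidefinite with trace at most $2q$. Hence $\|b\|^2+\|c\|^2\le2q$ and $\|F+F^\top\|_F\le2q$. Finally,
$$2\|F\|_F^2=\|F+F^\top\|_F^2-2\operatorname{tr}F^2\le4q^2+2q.\qquad∎$$

The next lemma will let us remove the relay modes from an impulse response by a convolution. This device is classical in nonharmonic Fourier analysis; see [15].

**Lemma 2.** *There is a real function $\phi$ supported in $[-5q^3,5q^3]$ whose Fourier transform $\psi$ satisfies $0\le|\chi(\mathrm i\omega)|\psi(\omega)\le1$ for all real $\omega$, and*
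$$\psi(\omega)\ge\exp\!\big(-2q(2q\omega^2)^q\big)\quad\text{if }2q\omega^2\le\tfrac12 .$$

*Proof.* Let $\tau=\sqrt{6q}$ and $\sigma(\omega)=\sin^2(\tau\omega)/(\tau\omega)^2$. This is the transform of a triangular function supported in $[-2\tau,2\tau]$. The elementary bounds $1-t^2/3\le\sin^2t/t^2\le(1+t^2/3)^{-1}$ give
$$1-2q\omega^2\le\sigma(\omega)\le(1+2q\omega^2)^{-1}.$$
Set $\psi=(1-(1-\sigma)^q)^q$. It is a polynomial of degree $q^2$ in $\sigma$ without constant term, which proves the support claim.

For $|\omega|\le1$ we have $(1-\sigma)^q\ge\omega^{2q}\big(\tfrac{2q}{2q+1}\big)^q\ge\omega^{2q}/2$. Thus $\psi\le1-\omega^{2q}/2$, while $|\chi(\mathrm i\omega)|\le1+\omega^{2q}/2$. For $|\omega|\ge1$ we have $\psi\le(q\sigma)^q\le(2\omega^2)^{-q}$, while $|\chi(\mathrm i\omega)|\le\sqrt2|\omega|^q$. In both cases $|\chi|\psi\le1$.

The lower bound follows from $1-\sigma\le2q\omega^2$ and from $1-t\ge e^{-2t}$ on $[0,\frac12]$. ∎

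### B. Attenuation along a stem

Consider any passive extension of order $d\ge2$ of the stem $u\to1\to\dots\to L$. By adding decoupled states, we may assume that every node has exactly $d$ states. Fix $0<\eta\le1$ and put $A_\eta=A-\eta I$. Let $A_l$ be the $l$-th diagonal block of $A_\eta$, and $\chi_l$ its characteristic polynomial. The roots of $\chi_l$, called the *poles of node $l$*, have modulus at most $2$ and real part at most $-\eta$. Let $H_l(s)$ be the $l$-th entry of $C(sI-A_\eta)^{-1}B$.

**Lemma 3.** *There are real monic polynomials $\xi_l$ of degree $d$ such that, with $r_l(\omega)=|\xi_l(\mathrm i\omega)/\chi_l(\mathrm i\omega)|^2$,*
$$|H_l(\mathrm i\omega)|\le11\,\eta^{-2}\exp\Big(-\tfrac12\sum_{j\le l}r_j(\omega)\Big).$$

*Proof.* The matrix $-(A_\eta+A_\eta^\top)$ is positive definite and block tridiagonal. Block Cholesky factorization, starting from the last block, writes its quadratic form as $\sum_{l=1}^L\|Q_lx_l-P_{l-1}x_{l-1}\|^2$, with $d\times d$ blocks and $P_0=0$. Set $P_L=0$. Since $A_\eta$ is block lower bidiagonal,
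$$-(A_l+A_l^\top)=Q_l^\top Q_l+P_l^\top P_l,\qquad (A_\eta)_{l,l-1}=Q_l^\top P_{l-1}.$$
In particular, $\|P_l\|,\|Q_l\|\le2$.

Let $S_l=I-Q_l(\mathrm i\omega I-A_l)^{-1}Q_l^\top$. Given $g\in\mathbb C^d$, let $z$ solve $(\mathrm i\omega I-A_l)z=Q_l^\top g$. Multiplying by $z^*$ and taking real parts gives $\|Q_lz\|^2+\|P_lz\|^2=2\operatorname{Re}(Q_lz)^*g$, that is,

$$\|P_lz\|^2=\|g\|^2-\|S_lg\|^2. \tag{3}$$

So all singular values of $S_l$ are at most one, and the least of them is at least $|\det S_l|$. Let $\xi_l$ be the characteristic polynomial of $A_l+Q_l^\top Q_l$. Then $|\det S_l|^2=r_l(\omega)\le1$.

Now let $x=(\mathrm i\omega I-A_\eta)^{-1}B$ and $g_l=P_lx_l$. For $l\ge2$, identity (3) with $g=g_{l-1}$ and $z=x_l$ yields $\|g_l\|^2\le(1-r_l)\|g_{l-1}\|^2$. Moreover, $\|x_1\|\le1/\eta$ and $\|x_l\|\le2\|g_{l-1}\|/\eta$. Hence
$$\|x_l\|\le4\eta^{-2}\exp\Big(-\tfrac12\sum_{1<j<l}r_j\Big).$$
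Including the terms $j=1$ and $j=l$ costs a factor of at most $e$. ∎

We next show that an oscillating node transmits well only on a few narrow bands. Fix $0<\kappa\le1/4$ and $\delta=4\cdot2^{-D}\le1$, with $D$ an integer. A *cell* is a half-open interval obtained from $[0,4)$ by at most $D$ bisections.

For $p\in\mathbb C$ with $|p|\le2$, call a cell $J$ *small* if $|J|=\delta$ or $|J|\le\kappa\operatorname{dist}(p,\mathrm iJ)$. The maximal small cells form a partition $\mathcal W(p)$ of $[0,4)$. Put $\sigma_p(s)=\max\{\kappa|s-p|,\delta\}$. Each $J\in\mathcal W(p)$ is small and has a parent that is not, so

$$|J|\le\sigma_p(\mathrm i\omega)\le4|J|\qquad\text{for }\omega\in J. \tag{4}$$

**Lemma 4.** *Let $\theta=\frac{\kappa^4}{9}(\delta/6)^{2d-4}$. If node $l$ has a pole $p$ with $\operatorname{Im}p>0$, then the set $\{\omega\in[0,4):r_l(\omega)<\theta\}$ meets at most $48d$ cells of $\mathcal W(p)$.*

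*Proof.* Write $\varrho=|\mathrm i\omega-p|$ and $\sigma=\sigma_p(\mathrm i\omega)$. Suppose that every root $z$ of $\xi_l$ satisfies $|\mathrm i\omega-z|\ge\sigma$. The roots are closed under conjugation, and $|\mathrm i\omega-z|+|\mathrm i\omega-\bar z|\ge2\omega$. Therefore
$$|\xi_l(\mathrm i\omega)|^2=\prod_z|\mathrm i\omega-z|\,|\mathrm i\omega-\bar z|\ge\big(\sigma\max\{\sigma,\omega\}\big)^d .$$
We bound $d-2$ of the factors on the right from below by $\delta^2$. For the other two we use
$$\sigma\max\{\sigma,\omega\}\ge\tfrac{\kappa^2}{3}\varrho(\varrho+2\omega)\ge\tfrac{\kappa^2}{3}|\mathrm i\omega-p|\,|\mathrm i\omega-\bar p| .$$
The $d-2$ remaining poles are within distance $6$ of $\mathrm i\omega$, so $r_l(\omega)\ge\theta$.

Hence, if $r_l(\omega)<\theta$, some root $z$ has $|\mathrm i\omega-z|<\sigma$. Since $\sigma_p$ is $\kappa$-Lipschitz, $\frac23\sigma_p(z)\le\sigma\le2\sigma_p(z)$. By (4), the cell containing $\omega$ has length at least $\sigma_p(z)/6$ and lies within distance $4\sigma_p(z)$ of $\operatorname{Im}z$. Each of the $d$ roots thus accounts for at most $48$ cells. ∎

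## IV. Energy advantages of higher-order local dynamics

### A. Making every network controllable with polynomial energy

**Theorem 1.** *Consider a network of load $N$. Let $d\ge3$, $q=d-2$ and $T\ge200q^4N$. There is a passive extension of order $d$, with $A$ Hurwitz, such that*
$$E_T\le150\,qN\exp\!\Big[N\Big(\frac{200q^2N}{T}\Big)^{2q}\Big].$$
*In particular, $E_T\le410\,qN$ for $T=200q^4N^{1+1/(2q)}$.*

*Proof.* We use only the edges of a spanning forest of load $N$. Its trees are decoupled, so it suffices to treat one of them, with input $u$. We design for the horizon $T_0=T/(5q)\ge40q^3N$ and then rescale by $5q$.

Let $N_v$ be the number of nodes in the subtree of $v$, and set $N_u=N$. Give the state nodes distinct labels $j_v\in\{1,\dots,N\}$. Put $\omega_v=4\pi j_v/T_0$ and $\varepsilon=1/T_0$. With $(F,b,c)$ from Lemma 1, node $v$ has state $(\zeta_v,z_v)\in\mathbb R^q\times\mathbb C\cong\mathbb R^d$ and dynamics

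$$
\begin{aligned}
\dot\zeta_v&=(F-\varepsilon I)\zeta_v+\sqrt{N_v/N_{v'}}\;b\,g_{v'},\\
\dot z_v&=(\mathrm i\omega_v-\varepsilon)z_v+\sqrt{\varepsilon/N_v}\;g_v,\qquad y_v=\operatorname{Re}z_v,
\end{aligned}
$$

where $g_v=c\zeta_v$ and $g_u=u$. The state matrix is block triangular with Hurwitz diagonal blocks.

By Lemma 1,
$$\tfrac{d}{dt}\|\zeta_v\|^2\le\frac{N_v}{N_{v'}}g_{v'}^2-g_v^2,\qquad \tfrac{d}{dt}|z_v|^2\le\frac{g_v^2}{N_v}.$$
The subtree sizes of the children of $v$ add up to $N_v-1$. Summing over $v$ therefore gives $\frac d{dt}\|x\|^2\le u^2$, so the system is passive. The same identity bounds the norm of the coupling terms in $A$ by $\|c\|\max\{\|b\|,1\}\le2q$. The diagonal terms have norm at most $2q+1$. Thus $\|A\|,\|B\|\le5q$.

Fix a unit vector $w$. Then $w^\top Ce^{At}B=e^{-\varepsilon t}f(t)$, where $f$ is the corresponding response with state matrix $A+\varepsilon I$. For that matrix, the transfer function from $u$ to $z_v$ is $\sqrt{\varepsilon/N}\,\chi(s)^{-|v|}/(s-\mathrm i\omega_v)$. Hence
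$$f(t)=f_0(t)+\sqrt{\varepsilon/N}\sum_vw_v\operatorname{Re}\big(\chi(\mathrm i\omega_v)^{-|v|}e^{\mathrm i\omega_vt}\big),\qquad \chi(d/dt)^Nf_0=0.$$

Let $\Phi$ be the $N$-fold convolution power of the distribution $\chi(d/dt)\phi$, with $\phi$ from Lemma 2. It is supported in $[-T_0/8,T_0/8]$, and its Fourier transform is bounded by one. By Plancherel's theorem,
$$\|\Phi*f\|_{L^2[T_0/4,\,3T_0/4]}\le\|f\|_{L^2[0,T_0]}.$$
Since $\Phi*f_0=0$,
$$\Phi*f=\sqrt{\varepsilon/N}\sum_vw_v\operatorname{Re}(\alpha_ve^{\mathrm i\omega_vt}),\qquad |\alpha_v|=|\chi(\mathrm i\omega_v)|^{N-|v|}\psi(\omega_v)^N\ge\psi(\omega_v)^N.$$
These sinusoids are orthogonal on any interval of length $T_0/2$, with squared norms $|\alpha_v|^2T_0/4$. As $2q\omega_v^2\le1/2$, Lemma 2 and (2) give
$$E_{T_0}\le4e^2N\max_v\psi(\omega_v)^{-2N}\le4e^2N\max_v\exp\!\big(N(8q\omega_v^2)^q\big),$$
where we used $4q\le4^q$. Finally, $\omega_v\le20\pi qN/T$, and rescaling multiplies the energy by $5q$. ∎

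### B. A matching lower bound for Y-networks

Let $\mathrm S_{k,L}$ be the network with one input and $k$ stems, called *legs*, that have $L$ state nodes each and share only the input. For $k\ge2$ it is a Y-network in the terminology of [4].

**Theorem 2.** *For each $d\ge2$ there is an integer $K$ with the following property. If $T\ge L\ge2$ and $k\ge K\ln T$, every passive extension of order $d$ of $\mathrm S_{k,L}$ satisfies*
$$\ln E_T\ge k^{-K}L\,(L/T)^{2d-4}-K\ln T .$$

The proof counts degrees of freedom. Real poles supply only $O(L\ln T)$ of them in total, however many legs there are. By Lemma 4, most nonreal poles are far from the wide bands that still reach them, and supply very few. Narrow bands supply only their time–bandwidth product.

*Proof.* Implied constants depend only on $d$, and $K$ is taken large in terms of $d$. Put $n=kL$ and
$$\Lambda=k^{-K}L(L/T)^{2d-4}.$$
If $\Lambda<1$, the claim follows from $E_T\ge1/T$. So assume $\Lambda\ge1$, which implies $k\le L\le T$. Set
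$$h=48d,\qquad \kappa=\frac1{40dh},\qquad \eta=\frac\Lambda T .$$
Choose $\delta=4\cdot2^{-D}$ with $k^{-h-2}L/T\le\delta<2k^{-h-2}L/T$. For large $K$ we have $1/T\le\eta\le\delta\le1$ and $D+1\le k$. Let $\theta$ be as in Lemma 4.

For a real unit vector $w$, let $f_w(s)=w^\top C(sI-A_\eta)^{-1}B=\sum_vw_vH_v(s)$. Passivity gives

$$|f_w(s)|\le(\operatorname{Re}s+\eta)^{-1}\qquad\text{for }\operatorname{Re}s>-\eta, \tag{5}$$

and Plancherel's theorem gives

$$E_T^{-1}\le\frac{e^{2\Lambda}}{\pi}\int_0^\infty|f_w(\mathrm i\omega)|^2d\omega. \tag{6}$$

We shall impose fewer than $n$ homogeneous real linear conditions on $w$ that make this integral small.

**Step 1: How far each frequency travels.** Fix a leg and apply Sec. III-B to it. Say that node $l$ *absorbs* $\omega$ if $r_l(\omega)\ge\theta$. Let $\ell(\omega)$ be the largest $l\in\{0,\dots,L\}$ such that at most $4\Lambda/\theta$ of the nodes $1,\dots,l$ absorb $\omega$. By Lemma 3,

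$$|H_l(\mathrm i\omega)|\le11T^2e^{-2\Lambda}\qquad\text{if }l>\ell(\omega). \tag{7}$$

Apply Lemma 6 of the Appendix to $\ell$ and $h$. It provides a family $\mathcal D$ of at most $k^{h+1}$ cells, and test frequencies $\omega_J$ for $J\in\mathcal D$. Call node $l$ *exceptional* if it absorbs some $\omega_J$ with $\ell(\omega_J)\ge l$, and *regular* otherwise. Each test frequency makes at most $4\Lambda/\theta$ nodes exceptional.

Let $l$ be a regular node with a pole $p$, $\operatorname{Im}p>0$. By Lemma 4, the test frequencies with $\ell(\omega_J)\ge l$ meet at most $h$ cells of $\mathcal W(p)$. Lemma 6 then shows that

$$\{\omega:\ell(\omega)\ge l\}\ \text{ meets at most $h$ cells of $\mathcal W(p)$, all of them in }\mathcal D. \tag{8}$$

Carry out this construction on every leg. Let $\Pi$ be the product of the polynomials $\chi_l$ of all exceptional nodes of all legs. Its degree $X$ satisfies

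$$X=O(k^{h+2}\Lambda/\theta). \tag{9}$$

**Step 2: A common partition.** Cut $[0,4)$ at the endpoints of the cells of all $k$ families $\mathcal D$, and at those of $\mathcal W(0)$. By (4), $\mathcal W(0)$ has at most $4/\kappa$ cells of each length. We obtain a partition $\mathcal P$ into $O(k^{h+2})$ half-open intervals. Call $I\in\mathcal P$ *short* if $|I|\le\delta$, and *long* otherwise.

Node $l$ of a leg is *active on $I$* if $\ell(\omega)\ge l$ for some $\omega\in I$. The active nodes form an initial segment of each leg. For long $I$, define
$$a_I=\max_{\text{legs}}\ \sum_p\frac{|I|}{\operatorname{dist}(p,\mathrm iI)},$$
where $p$ runs, with multiplicity, over the poles of the regular nodes of the leg that are active on $I$. We claim that each term is at most $\kappa$, and that

$$\sum_{I\text{ long}}a_I\le2dL\ln(4T)+dh\kappa\,n. \tag{10}$$

Consider first the real poles. A long $I$ lies in a cell of $\mathcal W(0)$ of length greater than $\delta$. So the term of a real pole is at most $|I|/\operatorname{dist}(0,I)\le\kappa$. This bound does not depend on the leg, and its sum over long $I$ is at most $2\int_\delta^4d\omega/\omega\le2\ln(4T)$. A leg has $dL$ poles, which gives the first term of (10).

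Now let $p$ be a pole of a regular node $l$ with $\operatorname{Im}p>0$. By (8), each long $I$ on which $l$ is active lies in one of at most $h$ cells $J\in\mathcal W(p)$. Such a cell has $|J|>\delta$, hence $|J|\le\kappa\operatorname{dist}(p,\mathrm iJ)$. So each term of $p$ is at most $\kappa$, and these terms add up to at most $h\kappa$. The terms of $\bar p$ are no larger. Summing over the at most $dn$ nonreal poles proves (10).

**Step 3: Long intervals.** For long $I$, let $f_w^I=\sum w_vH_v$, summed over the nodes active on $I$. By (7) and $\sqrt n\le T$,
$$|f_w-f_w^I|\le11T^3e^{-2\Lambda}\quad\text{on }\mathrm iI .$$
The part of $f_w^I$ coming from one leg is bounded by $T$ on the closed right half-plane, by (5). Since the leg is a cascade, the denominator of this part divides the product of the $\chi_l$ of its active nodes.

We apply Lemma 7 of the Appendix to each leg. On the disc of radius $|I|$ about the midpoint of $\mathrm iI$, the function $\Pi f_w^I$ is then analytic and bounded by $kT\,10^Xe^{3a_I}$. We require it to vanish at the center to order
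$$\nu_I=\lceil5a_I+2X\ln(10T)+3\Lambda\rceil .$$
These are $2\nu_I$ real linear conditions on $w$. On the imaginary axis, $|\Pi|\ge\eta^X\ge T^{-X}$. By the Schwarz lemma,
$$|f_w^I|\le kT(10T)^Xe^{3a_I}2^{-\nu_I}\le T^2e^{-2\Lambda}\quad\text{on }\mathrm iI.$$

**Step 4: Short intervals and high frequencies.** Let $\nu=\lceil3\Lambda\rceil$. Split each short interval into at most $3\delta/\eta$ pieces of length at most $\eta/2$. Require $f_w$ to vanish to order $\nu$ at $\mathrm i\omega$, for the midpoint $\omega$ of each piece. By (5), $|f_w|\le2T$ on the disc of radius $\eta/2$ about that point. Hence $|f_w|\le2Te^{-2\Lambda}$ on the piece. This takes at most $24\delta T$ real conditions per short interval.

Finally, require $w^\top CA_\eta^jB=0$ for $0\le j<\nu$. Since $\|A_\eta\|\le2$, the Neumann series gives $|f_w(\mathrm i\omega)|\le2e^{-2\Lambda}/\omega$ for $\omega\ge4$.

**Step 5: Counting.** By (9), (10) and $\ln T\le k$, the total number of conditions is at most
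$$20dL\ln(4T)+\frac n4+O\big(k^{2h+5}\Lambda/\theta+k^{h+2}\delta T\big).$$
Our choices give $k^{h+2}\delta T\le2L$ and $\Lambda/\theta=O(k^{(h+2)(2d-4)-K}L)$. For large $K$ the last term is therefore $O(L)$. Since $k\ge K\ln T$, the total is less than $n=kL$ when $K$ is large enough.

Some unit vector $w$ thus satisfies all the conditions. For this $w$, the integral in (6) is $O(T^6e^{-4\Lambda})$. Hence $\ln E_T\ge2\Lambda-O(\ln T)$. ∎

**Corollary 1.** *For each $d\ge3$ there is $K$ such that (1) holds whenever $T\ge200d^4n$. In particular, $\mathsf E_d(n,T)=O(n)$ at a horizon $T=O(n^{1+1/(2d-4)})$, whereas $\mathsf E_d(n,T)$ is superpolynomial in $n$ for $T\le n^{1+1/(2d-4)}/(\ln n)^{K+2}$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $K_0$ be the constant of Theorem 2, and set $k=\lceil K_0\ln T\rceil$ and $L=\lfloor n/k\rfloor$. If $L<2$, the bound follows from $E_T\ge1/T$ for large $K$. Otherwise, take $\mathrm S_{k,L}$ and attach the remaining nodes directly to the input. Restricting $w$ in (2) to $\mathrm S_{k,L}$, we can apply Theorem 2, with $L\ge n/(2k)$. The last claim follows from (1) and monotonicity in $T$. ∎

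**Corollary 2.** *There is $c>0$ such that, for all large $n$, $\mathsf E_2(n,T)\ge\exp(n^c)$ whenever $T\le\exp(n^c)$. Hence three is the least order at which passive extensions give polynomial time and energy on all networks.*

*Proof.* Apply Theorem 2 with $d=2$, $k=\lfloor(n/2)^{1/(K+2)}\rfloor$, $L=2k^{K+1}$ and $T=e^{k/K}$, attaching the remaining nodes to the input. This gives $\ln E_T\ge k$, and the bound persists for shorter horizons. ∎

### C. The horizon needed by a given network

The previous corollaries concern the worst topology. With logarithmic order, Theorem 1 can be compared with a lower bound for each topology.

For $\emptyset\ne\mathcal Y\subseteq\mathcal V$, let $\partial\mathcal Y$ be the set of state and input nodes outside $\mathcal Y$ with an edge into $\mathcal Y$. Define
$$\rho=\max_{\mathcal Y}\,|\mathcal Y|/|\partial\mathcal Y| .$$
This ratio plays the role that inverse conductance plays for lifted Markov chains [12].

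We use the confluent flow theorem of Chen et al. [16]. Suppose that nonnegative node demands in a directed graph can be routed fractionally to $m$ sinks, with at most $c$ units through each node, its own demand included. The theorem states that one can then find, in polynomial time, a routing in which each node uses a single outgoing edge and carries at most $c(1+\ln m)$ units.

**Lemma 5.** *The load satisfies $N\le(1+\rho)(1+\ln m)$.*

*Proof.* Reverse all edges and regard the inputs as sinks. Give each state node unit demand, and give every node capacity $1+\rho$. Let $\mathcal Z$ be any set of nodes, and let $\mathcal Y$ consist of the state nodes outside $\mathcal Z$ all of whose stems meet $\mathcal Z$. Then $\partial\mathcal Y\subseteq\mathcal Z$. So the demand separated from the sinks by $\mathcal Z$ is at most $|\mathcal Y|+|\mathcal Z|\le(1+\rho)|\mathcal Z|$. By the max-flow min-cut theorem, a fractional routing exists. The confluent routing is a spanning forest, and the flow into each input is the size of its tree. ∎

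**Theorem 3.** *Consider a network with $n\ge2$ and $m\le n$.*

1. *It has a passive extension of order $\lceil\ln n\rceil+2$ with $E_T=O(n\ln n)$ at a horizon $T=O((1+\rho)\ln^5n)$.*
2. *Every extension of order $d$, passive or not, has $E_T\ge4^{\rho/d-2}/T$ for $0<T\le(\rho/d-1)/6$.*

*Proof.* Claim 1) follows from Lemma 5 and Theorem 1 with $q=\lceil\ln n\rceil$, since $N^{1/(2q)}\le\sqrt e$.

For 2), let $\mathcal Y$ attain $\rho$, and put $\nu=\lceil\rho/d\rceil-1$. The nodes of $\mathcal Y$ form a system $(A_{\mathcal Y},B_{\mathcal Y},C_{\mathcal Y})$ driven by at most $d|\partial\mathcal Y|$ scalar signals. Since $\nu d|\partial\mathcal Y|<|\mathcal Y|$, some unit $w$ supported on $\mathcal Y$ satisfies $w^\top C_{\mathcal Y}A_{\mathcal Y}^jB_{\mathcal Y}=0$ for $j<\nu$.

By induction, the $\mathcal Y$-part of each column of $A^jB$ lies in the range of $[B_{\mathcal Y}\ \cdots\ A_{\mathcal Y}^jB_{\mathcal Y}]$. So $w^\top CA^jB=0$ for $j<\nu$. For $t\le T\le\nu/6$ we obtain
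$$\|w^\top Ce^{At}B\|\le\sum_{j\ge\nu}(et/j)^j\le2^{1-\nu},$$
and (2) gives the claim. ∎

### D. Allowing transient amplification

If passivity is relaxed to a polynomial bound on $\mu$, the threshold drops by exactly one.

**Theorem 4.** *The following hold.*

1. *Every network of load $N$ has an extension of order two, with $A$ Hurwitz, and a horizon $T$ such that $T$, $E_T$ and $\mu$ are all $O(N^8)$.*
2. *Every extension of order one of $\mathrm S_{n,1}$ with $\mu<\infty$ has $E_T\ge4^{\,n/\log_2(4T)-2}/T$ for all $T\ge1$.*

The first claim uses a stable ordering of Chebyshev nodes, an idea that goes back to [17]. The second is a form of the known ill-conditioning of Gramians with real spectrum (see [8], [18]), and we prove it for completeness.

*Proof.* We first prove 1). Choose $M=2^\nu$ with $2N\le M<4N$. Let $R_0(x)=x$ and $R_{j+1}=R_j^2-2$, so that $R_j(2\cos\vartheta)=2\cos(2^j\vartheta)$. For $|c|<2$,
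$$R_{j+1}-c=(R_j-\sqrt{2+c})(R_j+\sqrt{2+c}).$$
Splitting $R_\nu$ recursively in this way orders its roots as $\beta_1,\dots,\beta_M$. Over each dyadic block of indices, the product $\prod_l(x-\beta_l)$ has the form $R_j-c$, and so has modulus at most $4$ on $[-2,2]$. Over a proper initial or final segment of indices, it therefore has modulus at most $4^\nu=M^2$. Since $|R_\nu'(\beta_j)|\ge M$, for every interval $\mathcal I$ of indices containing $j$ we get

$$\prod_{l\in\mathcal I\setminus\{j\}}|\beta_l-\beta_j|\ge M^{-3},\qquad\prod_{l<j}|\beta_l-\beta_j|\le M^2. \tag{11}$$

Also, distinct roots differ by at least $4\sin\frac\pi M\sin\frac\pi{2M}\ge8M^{-2}$.

As in Theorem 1, consider one tree with distinct labels $j_v\le N$. Put $\lambda_v=3+\beta_{|v|}+j_vM^{-4}\in[1,6]$, and use the second-order dynamics
$$\ddot y_v=-\lambda_vy_v+y_{v'},\qquad y_u:=u .$$
Write this as $\ddot y=-\Gamma y+bu$. The $\lambda_v$ differ pairwise by at least $M^{-4}$. Hence $\Gamma=V\operatorname{diag}(\lambda_v)V^{-1}$, where the nonzero entries of $V$ and $V^{-1}$ are
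$$V_{vj}=\prod_{l\in(j,v]}(\lambda_l-\lambda_j)^{-1},\qquad (V^{-1})_{jv}=\prod_{l\in[v,j)}(\lambda_l-\lambda_j)^{-1}.$$
The products run along directed paths of the tree, and empty products equal one.

The perturbations $j_vM^{-4}$ change each factor by a relative amount of at most $1/(16M)$. So (11) holds along paths up to a factor $2$. It follows that $\|V\|,\|V^{-1}\|\le M^4$ and $|(V^{-1}b)_j|\ge M^{-2}/2$. In particular, $\mu\le3M^8$.

For a unit vector $w$, the impulse response of $w^\top y$ is therefore $\sum_j\alpha_j\sin(\sqrt{\lambda_j}\,t)$ with $\|\alpha\|\ge M^{-6}/5$. On $[0,6M^5]$, the Gram matrix of these sines has diagonal entries at least $3M^5-1/4$ and off-diagonal entries of modulus at most $3M^4$. Its least eigenvalue is thus at least $M^5$, so the energy at this horizon is at most $25M^7$.

Subtracting $I/(6M^5)$ from the state matrix makes it Hurwitz and multiplies the energy by at most $e^2$. Now $\|A\|,\|B\|\le8\sqrt N$, and rescaling by $8\sqrt N$ proves 1).

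We now prove 2). Here $A$ is diagonal with entries in $[-1,0]$. So $f(t)=w^\top Ce^{At}B$ is entire, with $|f|\le2$ on $\operatorname{Re}t\ge-1/2$. Cover $[0,T]$ by $r\le\log_2(4T)$ of the intervals $[0,1],[1,2],[2,4],\dots$. Choose a unit $w$ for which $f$ vanishes at each midpoint to order $\nu=\lfloor(n-1)/r\rfloor\ge n/r-1$. For each interval $I$, the disc of radius $|I|$ about its midpoint lies in $\operatorname{Re}t\ge-1/2$. The Schwarz lemma gives $|f|\le2^{1-\nu}$ on $[0,T]$, and (2) concludes the proof. ∎

### E. Case study: diffusive networks with prescribed weights

The designs above choose the edge weights. In undirected diffusive networks this freedom is not needed.

Let $\mathcal L$ be the Laplacian of a connected undirected graph with weights in $[\alpha,1]$, $\alpha>0$. Let $b$ be the first coordinate vector, and consider $\dot\zeta=-\Gamma\zeta+bu$ with $\Gamma=\mathcal L+bb^\top$. Let $\lambda$ be the least eigenvalue of $\Gamma$. The Cauchy–Schwarz inequality along a path from node $1$ gives $\zeta_v^2\le n\,\zeta^\top\Gamma\zeta/\alpha$. Moreover, $\Gamma\mathbf 1=b$. Hence $\alpha/n^2\le\lambda\le1$.

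**Proposition 1.** *Let $T\ge112n/\lambda^2$, and attach to each node $v\in\{1,\dots,n\}$ the resonator*
$$\dot z_v=p_vz_v+\sqrt{\lambda/T}\,\zeta_v,\qquad p_v=(4\pi\mathrm iv-1)/T,\qquad y_v=\operatorname{Re}z_v .$$
*The resulting system has local order three, is passive, and satisfies $E_T\le200/\lambda$. It meets condition 4) of Definition 1 after rescaling by $O(n)$.*

*Proof.* Passivity follows from $\sqrt{\lambda/T}\,\|\zeta\|\|z\|\le\lambda\|\zeta\|^2+\|z\|^2/T$. The impulse response satisfies $\|\zeta(t)\|\le e^{-\lambda t}$ and $\int_0^\infty\zeta\,dt=\mathbf 1$. Put $g_v=\int_0^\infty e^{-p_vt}\zeta_v(t)\,dt$. Then $|g_v-1|\le4|p_v|/\lambda^2\le1/2$.

For a unit $w$ and $t\in[T/2,T]$,
$$w^\top y(t)=\sqrt{\lambda/T}\,e^{-t/T}\Big(\sum_vw_v\operatorname{Re}\big(g_ve^{4\pi\mathrm ivt/T}\big)+\epsilon(t)\Big),$$
where $|\epsilon(t)|\le\frac2\lambda e^{-\lambda T/4}\le0.01$. By orthogonality, the sum has norm at least $\sqrt T/4$ in $L^2[T/2,T]$. So $w^\top y$ has norm at least $\sqrt\lambda/(5e)$, and (2) gives the energy bound. The last claim holds because $\|\Gamma\|\le2n$. ∎

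## V. Conclusion

We have determined how much local order is needed to turn structural output controllability into output controllability with polynomial time and energy, when the weights of the existing edges can be designed. The least order that works for all input-accessible networks is three for passive designs, and two when polynomial transients are allowed. For passive designs of fixed order $d\ge3$, the worst-case horizon is $n^{1+1/(2d-4)}$ up to logarithmic factors, so each additional local state gives a polynomial speed-up.

Several questions remain. We have not optimized the powers of the logarithms in (1), and we do not know the best horizon of each individual network at fixed order. Our designs modify every node, and it would be useful to know the fewest modifications that give polynomial energy. Finally, Proposition 1 covers prescribed weights only for undirected diffusive networks, leaving open the signed and directed cases.

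## Appendix

### A. Test frequencies

Cells are defined as in Sec. III-B. The following lemma uses a variant of heavy-path decomposition [19].

**Lemma 6.** *Let $\ell:[0,4)\to\{0,\dots,L\}$ be any function, and let $h\ge1$ be an integer. There are a family $\mathcal D$ of at most $(D+1)^{h+1}$ cells, and points $\omega_J\in J$ for $J\in\mathcal D$, with the following property. Let $\mathcal W$ be any partition of $[0,4)$ into cells, and let $l$ be an integer. If the points $\omega_J$ with $\ell(\omega_J)\ge l$ meet at most $h$ cells of $\mathcal W$, then $\{\omega:\ell(\omega)\ge l\}$ meets at most $h$ cells of $\mathcal W$, and all of them belong to $\mathcal D$.*

*Proof.* For every cell $J$, let $\omega_J$ maximize $\ell$ on $J$. If $|J|>\delta$, call the half of $J$ containing $\omega_J$ *heavy*, and the other half *light*. The *rank* of a cell is the number of light cells that contain it, itself included. Let $\mathcal D$ consist of the cells of rank at most $h$. A cell is determined by its depth and by the depths of the light cells that contain it. Hence $|\mathcal D|\le(D+1)^{h+1}$.

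Let $J\in\mathcal W$ meet $\{\ell\ge l\}$, and suppose that its rank exceeds $h$. Let $I_0,\dots,I_h$ be the heavy siblings of the $h+1$ largest light cells containing $J$, in order of decreasing length. Then $I_j$ has rank $j$, so it belongs to $\mathcal D$. The maximum of $\ell$ on $I_j$ equals its maximum on the parent of $I_j$, which contains $J$. Thus $\ell(\omega_{I_j})\ge l$.

If $j<j'$, a cell containing both $\omega_{I_j}$ and $\omega_{I_{j'}}$ meets both halves of the parent of $I_j$. It therefore strictly contains $J$, and cannot belong to $\mathcal W$. So these $h+1$ points lie in distinct cells of $\mathcal W$, contrary to the hypothesis.

Consequently, every $J\in\mathcal W$ that meets $\{\ell\ge l\}$ belongs to $\mathcal D$. Each contains its own point $\omega_J$, with $\ell(\omega_J)\ge l$, so there are at most $h$ of them. ∎

### B. Growth of rational functions near the imaginary axis

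The last lemma is a standard Bernstein–Walsh type estimate.

**Lemma 7.** *Let $I\subseteq[0,4]$ be an interval. Let $\Pi$ be a monic Hurwitz polynomial of degree $X$ whose roots have modulus at most $2$. Let $p_1,\dots,p_r$ have negative real parts and satisfy $\operatorname{dist}(p_j,\mathrm iI)\ge4|I|$. Suppose that $f$ is rational, that $|f|\le T$ on the closed right half-plane, and that $f\,\Pi\prod_j(s-p_j)$ is a polynomial. Then, on the disc of radius $|I|$ about the midpoint of $\mathrm iI$, the function $\Pi f$ is analytic and*
$$|\Pi f|\le10^X\,T\exp\Big(3\sum_j\frac{|I|}{\operatorname{dist}(p_j,\mathrm iI)}\Big).$$

*Proof.* The disc contains no $p_j$, which gives analyticity. It also lies in $|s|\le8$, so the bound is immediate when $\operatorname{Re}s\ge0$.

Let $\Theta(s)=\prod_p(s+\bar p)/(s-p)$, where $p$ runs over the $p_j$ and the roots of $\Pi$. The function $f/\Theta$ is analytic and bounded on the closed left half-plane, and $|\Theta|=1$ on the imaginary axis. By the maximum principle, $|f|\le T|\Theta|$ for $\operatorname{Re}s\le0$.

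On the disc, each root $p$ of $\Pi$ contributes to $|\Pi\Theta|$ a factor $|s+\bar p|\le10$. Each $p_j$ contributes
$$\frac{|s+\bar p_j|}{|s-p_j|}\le1+\frac{2|\operatorname{Re}s|}{|s-p_j|}\le1+\frac{8|I|}{3\operatorname{dist}(p_j,\mathrm iI)} .$$
Multiplying these bounds proves the claim. ∎
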